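\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathsf E}
\newcommand{\D}{{\rm D}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\inte}{{\rm int\,}}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}

\title{\bf Polyak's Convexity Principle up to Renorming,\\ with Application to Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

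\begin{document}
\maketitle

\begin{abstract}
Polyak's principle asserts that regular $\CII$ mappings carry small balls onto convex sets, provided that the modulus of convexity of the norm grows quadratically. This paper studies what can be saved in other spaces, if the balls may be replaced by convex neighbourhoods adapted to the mapping. For $\CII$ mappings the answer is complete and negative. On every Banach space with no equivalent norm of that kind, there is a ${\rm C}^2$ diffeomorphism that carries no convex body onto a convex set. This settles a problem of Prykarpatskyy et al.\ and characterizes the spaces on which every $\CII$ function is a difference of convex functions. For smoother mappings the principle does extend. On a UMD space of cotype $q<4$, every ${\rm C}^5$ submersion carries all small balls about a given point, in a suitable almost isometric norm, onto weakly compact convex sets. The condition on the cotype is necessary, and in $L^p$ the extension holds exactly for $1<p<4$. Consequences are drawn for nonconvex vector optimization problems and exchange economies.
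\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 46B20; Secondary: 46B09, 52A05, 90C29, 90C48, 91B15.

\medskip
\noindent{\bf Key words:} Polyak's convexity principle; renorming; modulus of convexity; d.c.\ function; UMD space; cotype; vector optimization; exchange economy.

\section{Introduction}

Local programming rests on a geometric fact found by Polyak \cite{Pol}: near a point where its derivative is onto, a $\CII$ mapping between Hilbert spaces has convex images on small balls. A nonconvex problem confined to such a ball therefore has solutions, and they maximize a Lagrangian. The principle was carried over in \cite{BBPP,Ud1} to Banach spaces whose modulus of convexity grows quadratically. On this basis Uderzo \cite{Ud2} developed local programming for vector optimization and for exchange economies. The class of spaces so covered contains $L^p$ for $1<p\le2$, but not for $p>2$. Later versions, such as \cite{Ud3}, keep a quadratic rotundity assumption on the set to be mapped.

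For a prescribed norm some restriction is unavoidable, since Rei{\ss}ig \cite{Rei} showed that the principle fails in the plane with the $p$-norm, $p>2$. But that failure is cured by using discs. In optimization one needs \emph{some} convex neighbourhood with convex image, and it may well be chosen after the data are known. Local convexity is understood in this sense in \cite{Pry}. There it is asked whether the condition on the modulus of convexity is essential, and whether local convexity of all homeomorphisms of class roughly $\CII$ forces the space to be reflexive or superreflexive (Problem 3).

The present paper contains two main results, which go in opposite directions.

The first one, Theorem \ref{thm:A}, solves that problem in sharp form. All regular $\CII$ mappings on a Banach space are locally convex if and only if the space has an equivalent norm with quadratic modulus of convexity. In every other space a single ${\rm C}^2$ diffeomorphism destroys the convexity of \emph{all} convex bodies, wherever they lie. The same spaces turn out to be exactly those on which every real $\CII$ function is a difference of convex functions. This property was studied by Kalton, Konyagin and Vesel\'y \cite{KKV}, who decided it for $L^p$ with the help of an example of Zelen\'y \cite{Zel}. Its analogue for mappings into arbitrary Banach spaces was treated in \cite{DVZ}.

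The second one, Theorem \ref{thm:B}, shows that more derivatives overcome this obstruction. If the space is UMD and has cotype $q<4$, then for each ${\rm C}^5$ submersion the conclusion of Polyak's principle holds after an arbitrarily small change of the norm. One norm serves all small radii, and the target may be infinite-dimensional. To my knowledge, this is the first principle for general smooth mappings that is valid in spaces such as $L^3$, which contain no convex body with quadratic modulus of convexity. The new unit ball is generated by taking, again and again, both ordinary midpoints and midpoints pulled back through the mapping. The difficulty is to keep this process bounded. The individual displacements need not be summable in norm, and each of them alters all the later ones.

Section \ref{S2} fixes notation and collects the results that are quoted. Sections \ref{S3} and \ref{S4} prove the two main theorems, and Section \ref{S4} also shows that the exponent $4$ cannot be improved. Sections \ref{S5} and \ref{S6} return to the vector optimization problems and to the economic model of \cite{Ud2}.

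\section{Mathematical preliminaries}\label{S2}

All spaces are real Banach spaces. The closed ball with centre $x$ and radius $r$ is $\ball xr$, and $\B=\ball01$. A \emph{convex body} is a bounded convex set with nonempty interior. Derivatives are meant in the sense of Fr\'echet. A mapping $f$ is a \emph{submersion} at $x_0$ if $\D f(x_0)$ has a bounded linear right inverse.

The space $\X$ is called \emph{$2$-convexifiable} if it has an equivalent norm $|\cdot|$ such that, for some $\kappa>0$,
\begin{equation}\label{eq:quad}
|x+v|\le1,\ |x-v|\le1\quad\Longrightarrow\quad|x|\le1-\kappa|v|^2 .
\end{equation}
This is the quadratic growth condition on the modulus of convexity. It implies superreflexivity. The property is stable under finite direct sums \cite[Fact 1.10]{VZ}. Hence, if $\X$ lacks it, so does every closed subspace of finite codimension.

\begin{definition}[\cite{Pry}]
A mapping $f$ is \emph{locally convex} at $x_0$ if every neighbourhood of $x_0$ contains an open convex neighbourhood of $x_0$ with convex image.
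\end{definition}

The known form of Polyak's principle reads as follows (\cite[Corollary 4.5]{BBPP}, \cite{Ud1}).

\begin{theorem}\label{thm:known}
Suppose that the norm of $\X$ satisfies \eqref{eq:quad}, that $f$ is $\CII$ around $x_0\in\X$, and that $\D f(x_0)$ is onto. Then all sufficiently small open balls centred at $x_0$ have convex images.
\end{theorem}

Write $\Delta^2\psi(x;v)=\psi(x+v)+\psi(x-v)-2\psi(x)$. A function $\psi$ \emph{controls} $\varphi$ on a convex set if $\psi+\varphi$ and $\psi-\varphi$ are convex there. In that case $\psi$ is convex and $|\Delta^2\varphi|\le\Delta^2\psi$. A continuous function $\varphi$ is \emph{d.c.\ near $x$} if it has a bounded control function on some ball centred at $x$. Equivalently, it is a difference of two continuous convex functions near $x$. Recall that a convex function with $|\psi|\le K$ on $\ball xr$ is $(4K/r)$-Lipschitz on $\ball x{r/2}$.

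The link between these notions is elementary. If $\X=\R e\oplus\V$, with $\V$ a closed hyperplane, and $\varphi:\V\to\R$ is continuous, define the \emph{shear}
$$
F_\varphi(se+y)=(s+\varphi(y))e+y .
$$
Its inverse is $F_{-\varphi}$.

\begin{lemma}\label{lem:shear}
Let $U$ be a convex body and let $s_0e+y_0\in\inte U$. If $F_\varphi(U)$ is convex, then $\varphi$ is d.c.\ near $y_0$.
\end{lemma}

\begin{proof}
The function $\tau(y)=\sup\{s:se+y\in U\}$ is bounded and concave near $y_0$. The corresponding function for $F_\varphi(U)$ is $\tau+\varphi$, so this is concave as well. Thus $-2\tau-\varphi$ controls $\varphi$.
\end{proof}

The space $\X$ is \emph{UMD} if there is $\beta\ge1$ such that
$$
\Big\|\sum\pm d_k\Big\|_2\le\beta\Big\|\sum d_k\Big\|_2
$$
for all finite $\X$-valued martingale difference sequences and all choices of signs. Here $\|\cdot\|_2$ is the norm of $L^2(\X)$. Type and cotype are meant in the Rademacher sense. The following facts will be used.

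\begin{itemize}
\item UMD spaces are reflexive. If a UMD space has cotype $q\in[2,\infty)$, then there is $\gamma$ such that all finite martingale difference sequences satisfy
\begin{equation}\label{eq:cot}
\sum\E\|d_k\|^q\le\gamma^q\,\E\Big\|\sum d_k\Big\|^q
\end{equation}
\cite[Section 4.3]{HNVW}.
\item If $\X^*$ has type $p>1$, then $\X$ has cotype $p/(p-1)$ \cite[Section 7.1]{HNVW}.
\item Let $p$ be the supremum of the types of an infinite-dimensional space. Then, for every $m$, the space contains $\xi_1,\dots,\xi_m$ with $\|a\|_{\ell_p}\le\|\sum a_i\xi_i\|\le2\|a\|_{\ell_p}$ for all $a\in\R^m$ \cite{MP}.
\end{itemize}

\begin{example}
For $1<p<\infty$, the spaces $L^p$, $W^{m,p}$ and the Schatten class $S_p$ are UMD and have cotype $\max\{p,2\}$. An infinite-dimensional $L^p$ space has no smaller cotype, and it is $2$-convexifiable only for $1<p\le2$.
\end{example}

\section{The scope of the principle for $\CII$ mappings}\label{S3}

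The first lemma is a standard way of producing a norm (compare \cite{BGHV}).

\begin{lemma}\label{lem:norm}
Let $\psi$ be a Lipschitz convex function on $\rho\B\subseteq\X$. Suppose that, for some $c>0$, one has $\Delta^2\psi(x;v)\ge c\|v\|^2$ whenever $x\pm v\in\rho\B$. Then $\X$ is $2$-convexifiable.
\end{lemma}

\begin{proof}
Replace $\psi$ by $\psi(x)+\psi(-x)-2\psi(0)$. The new function is even and $L$-Lipschitz for some $L$. It satisfies $\Delta^2\psi(x;v)\ge2c\|v\|^2$ and $c\|x\|^2\le\psi(x)\le L\|x\|$. So $D=\{\psi\le c\rho^2/4\}\subseteq\frac\rho2\B$ is the unit ball of an equivalent norm $|\cdot|$.

If $x\pm v\in D$, then $\psi(x)\le c\rho^2/4-c\|v\|^2$ and $c\|v\|^2/L\le\|v\|\le\rho/2$. Hence $\ball x{c\|v\|^2/L}\subseteq D$. This gives $|x|\le1-2c\|v\|^2/(L\rho)$, and \eqref{eq:quad} follows.
\end{proof}

The next lemma is the heart of this section. A wave of tiny amplitude forces any control function to bend by a definite amount in the direction of the wave. Because the amplitude is tiny, waves in many directions can be stacked on nearby parallel hyperplanes, at no cost in the second derivative.

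\begin{lemma}\label{lem:waves}
Suppose that $\V_0$ is not $2$-convexifiable, and give $\V=\R\times\V_0$ the maximum norm. There is an absolute constant $C_*$ with the following property. For all $K,r>0$ there are $\varphi\in{\rm C}^\infty(\V)$ and $\zeta>0$ such that:

\noindent$(i)$ $\varphi$, $\D\varphi$ and $\D^2\varphi$ are bounded by $C_*$;

\noindent$(ii)$ $\varphi$ is controlled on $\V$ by a nonnegative continuous quadratic form;

\noindent$(iii)$ if $\sup|\tilde\varphi-\varphi|\le\zeta$, then on no ball of radius $r$ does $\tilde\varphi$ have a control function $\psi$ with $|\psi|\le K$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Let $\Xi=\{\xi_1,\dots,\xi_n\}$ be a finite set of norm-one functionals on $\V_0$, and extend the indices by $\xi_{j+n}=\xi_j$. For $0<\eta\le\min\{1,r/(2n)\}$ put
$$
\varphi_{\Xi,\eta}(t,x)=\eta^2\sum_{j\in\mathbb Z}\chi\Big(\frac t\eta-j\Big)\cos\frac{\xi_j(x)}\eta .
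$$
The terms have disjoint supports, so (i) holds. Moreover, (ii) holds with a multiple of $t^2+\sum_{j=1}^n\xi_j(x)^2$.

Assume that (iii) fails for every pair $(\Xi,\eta)$, with $\zeta=\eta^2/2$. Fix a pair, and let $\tilde\varphi$, $\psi$ and the ball $\ball{(t_0,x_0)}r$ witness the failure. Put $\psi_0(x)=\psi(t_0,x_0+x)$ for $x\in\frac r2\B$. We claim that
\begin{equation}\label{eq:bend}
\Delta^2\psi_0(x;v)\ge\frac{\xi(v)^2}{\pi^2}-\eta r-\frac{16Kn\eta}r,
\qquad\forall\xi\in\Xi,\quad x\pm v\in\tfrac r2\B .
\end{equation}
By convexity one may assume $\xi(v)\ne0$. Choose $j$ with $\xi_j=\xi$ and $|j\eta-t_0|\le n\eta$. For $u\in[-1,1]$ set
$$
a(u)=\psi(j\eta,x_0+x+uv),\qquad b(u)=\tilde\varphi(j\eta,x_0+x+uv).
$$
Then $a$ controls $b$. Besides, $b$ is within $\eta^2/2$ of $\eta^2\cos(\alpha+u\xi(v)/\eta)$ for some $\alpha$.

This cosine takes the values $\pm1$ alternately along an arithmetic progression $(u_i)$ of step $h=\pi\eta/|\xi(v)|$. At least $1/h-3$ of the intervals $[u_i-h,u_i+h]$ lie in $[-\frac12,\frac12]$. For each of them,
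$$
\Delta^2a(u_i;h)\ge|\Delta^2b(u_i;h)|\ge4\eta^2-2\eta^2=2\eta^2 .
$$
Now $\Delta^2a(u;h)$ is the integral of the tent function $w\mapsto(h-|w-u|)_+$ against the nonnegative measure $a''$. The sum of the tents in question is at most $h$ and vanishes outside $[-\frac12,\frac12]$. It is therefore at most $2h(1-|w|)$ on $[-1,1]$. Consequently
$$
\Delta^2a(0;1)\ge\frac{\eta^2}h\Big(\frac1h-3\Big)
=\frac{\xi(v)^2}{\pi^2}-\frac{3\eta|\xi(v)|}\pi
\ge\frac{\xi(v)^2}{\pi^2}-\eta r .
$$
Replacing $j\eta$ by $t_0$ changes this second difference by at most $4(4K/r)n\eta$. This proves \eqref{eq:bend}.

The $(4K/r)$-Lipschitz convex functions on $\frac r2\B$ that are bounded by $K$ form a compact set for pointwise convergence. For finite $\Xi$ and $\epsilon>0$, consider those which satisfy $\Delta^2\psi_0(x;v)\ge\xi(v)^2/\pi^2-\epsilon$ for all $\xi\in\Xi$ and all admissible $x,v$. These subsets are closed. By \eqref{eq:bend} with $\eta$ small, they have the finite intersection property. A common element satisfies $\Delta^2\psi_0(x;v)\ge\|v\|^2/\pi^2$. By Lemma \ref{lem:norm}, $\V_0$ is $2$-convexifiable, a contradiction.
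\end{proof}

\begin{theorem}\label{thm:A}
For a Banach space $\X$ the following assertions are equivalent:

\noindent$(a)$ $\X$ is $2$-convexifiable;

\noindent$(b)$ every mapping into a Banach space that is $\CII$ around a point $x_0\in\X$, with surjective derivative at $x_0$, is locally convex at $x_0$;

\noindent$(c)$ every bi-Lipschitz ${\rm C}^2$ diffeomorphism of $\X$ with bounded second derivative carries at least one convex body onto a convex set;

\noindent$(d)$ every $\CII$ function $\X\to\R$ is a difference of two continuous convex functions.

\noindent If $(a)$ fails, the diffeomorphism violating $(c)$ can be taken to be a shear, arbitrarily close to the identity uniformly with its first two derivatives. The function violating $(d)$ can be taken to be d.c.\ near no point.
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is Theorem \ref{thm:known}, and (b)$\Rightarrow$(c) is obvious. The implication (a)$\Rightarrow$(d) is known \cite[Fact 3.2]{KKV}.

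Suppose that (a) fails. Write $\X=\R e\oplus\V$ and identify $\V$, up to isomorphism, with $\R\times\V_0$. Then $\V_0$ is not $2$-convexifiable. Numbers $a_n,\zeta_n>0$ and functions $\varphi_n$ on $\V$ are chosen inductively. At step $n$, pick
$$
0<a_n\le2^{-n}\min\{1,\ a_1\zeta_1/C_*,\ \dots,\ a_{n-1}\zeta_{n-1}/C_*\}.
$$
Let $q_n$ be a nonnegative continuous quadratic form controlling $\sum_{m<n}a_m\varphi_m$. Let $\varphi_n$ and $\zeta_n$ be given by Lemma \ref{lem:waves} with
$$
r=1/n,\qquad K=\big(n+\sup\nolimits_\B q_n\big)/a_n .
$$
The sum $\varphi=\sum a_n\varphi_n$ is of class ${\rm C}^2$, and it is bounded together with its first two derivatives.

Suppose that a bounded function $\psi$ controls $\varphi$ on a ball centred at $y_0$. For large $n$, this ball contains $\ball{y_0}{1/n}$ and $|\psi|\le n$. On $\ball{y_0}{1/n}$ the function $(\psi+q_n(\cdot-y_0))/a_n$ is then bounded by $K$, and it controls
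$$
\tilde\varphi=\varphi_n+\sum_{m>n}\frac{a_m}{a_n}\varphi_m .
$$
But $\sup|\tilde\varphi-\varphi_n|\le\zeta_n$, which contradicts Lemma \ref{lem:waves}(iii).

Thus $\varphi$ is d.c.\ near no point. By restriction to translates of $\V$, the same is true of $se+y\mapsto\varphi(y)$, so (d) fails. By Lemma \ref{lem:shear}, for every $\delta>0$ the shear $F_{\delta\varphi}$ carries no convex body onto a convex set, so (c) fails.
\end{proof}

\begin{remark}
Problem 3 of \cite{Pry} concerns the spaces on which every locally second order Lipschitz homeomorphism with locally Lipschitz inverse is locally convex. The diffeomorphisms in (c) belong to this class. Hence such spaces are $2$-convexifiable, and in particular superreflexive.
\end{remark}

\section{A convexity principle for smoother mappings}\label{S4}

\subsection{Midpoint trees}

In this subsection $\X$ is UMD and has cotype $q\in[2,4)$, with constants $\beta$ and $\gamma$ as in Section \ref{S2}. The set $\{-1,1\}^N$ carries the uniform probability. Its coordinates $\omega_1,\dots,\omega_N$ generate the filtration $(\mathcal F_k)$, with conditional expectations $\E_k$. A sequence $(a_k)$ is \emph{predictable} if $a_k$ is $\mathcal F_{k-1}$-measurable.

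For finite sequences $a,a'$ in $\X$ put
$$
Q(a,a')=\sup_b\sum_k|b(a_k,a'_k)|,\qquad Q(a)=Q(a,a).
$$
Here and below, $b$ ranges over the bilinear forms on $\X$ of norm at most $1$. The quantity $Q$ is subadditive with respect to the index set. For a single vector $v$ it equals $\|v\|^2$.

The following lemma is a version, uniform in $b$, of an estimate in \cite[Theorem 2.12]{KKV}.

\begin{lemma}\label{lem:umd}
If $a$ and $a'$ are predictable, then
$$
\E\,Q(a,a')\le\beta^2\Big\|\sum\omega_ka_k\Big\|_2\Big\|\sum\omega_ka'_k\Big\|_2 .
$$
\end{lemma}

\begin{proof}
Fix $\omega$ and $b$, and choose signs $\theta_k$ with $\theta_kb(a_k,a_k')\ge0$. Averaging over new independent signs $\omega'_k$ gives
\begin{align*}
\sum|b(a_k,a'_k)|&=\E'\,b\Big(\sum\theta_k\omega'_ka_k,\sum\omega'_ka'_k\Big)\\
&\le\Big(\E'\Big\|\sum\omega'_k\omega_ka_k\Big\|^2\Big)^{1/2}
\Big(\E'\Big\|\sum\omega'_k\omega_ka'_k\Big\|^2\Big)^{1/2}.
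\end{align*}
The right-hand side does not depend on $b$. Take expectations, and apply the Cauchy--Schwarz inequality and then the UMD inequality for fixed $\omega'$.
\end{proof}

Let $F$ be a ${\rm C}^5$ mapping from a neighbourhood of $0\in\X$ into $\X$, with $F(0)=0$ and $\D F(0)={\rm Id}$. Near $0$ it is a diffeomorphism, and the derivatives of $F$ and $F^{-1}$ up to order five are bounded. Put
$$
m(x,y)=F^{-1}\Big(\frac{F(x)+F(y)}2\Big),\qquad
\Gamma(x)=\tfrac12\D F(x)^{-1}\D^2F(x).
$$
Thus $\Gamma$ is a ${\rm C}^3$ mapping whose values are bilinear mappings $\X\times\X\to\X$. Taylor's formula gives
\begin{align*}
\tfrac12\big(F(c+v)+F(c-v)\big)&=F(c)+\tfrac12\D^2F(c)(v,v)+O(\|v\|^4),\\
F^{-1}(F(c)+w)&=c+\D F(c)^{-1}w+O(\|w\|^2).
\end{align*}
Hence $m(c+v,c-v)=c+\Gamma(c)(v,v)+O(\|v\|^4)$, uniformly near $0$.

For small $t_0>0$, $0<|t|\le t_0$ and $x,y\in3\B$, define
$$
m_t(x,y)=\frac{m(tx,ty)}t,\qquad m_0(x,y)=\frac{x+y}2 .
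$$
These operations are continuous. They satisfy $m_t(x,x)=x$ and $m_{-t}(-x,-y)=-m_t(x,y)$.

\begin{lemma}\label{lem:small}
Given $\lambda>0$, the following estimates hold if $t_0$ is small enough. First,
\begin{equation}\label{eq:step}
\|m_t(c+v,c-v)-c-t\Gamma(tc)(v,v)\|\le\lambda\|v\|^4,\qquad|t|\le t_0,\quad c\pm v\in3\B .
\end{equation}
Second, for all finite sequences $t_k\in[-t_0,t_0]$ and $v_k\in\X$, the mapping $S(z)=\sum_kt_k\Gamma(t_kz)(v_k,v_k)$ satisfies
\begin{equation}\label{eq:S}
\|\D^jS(z)\|\le\lambda\,Q(v),\qquad j=0,1,2,\quad z\in3\B .
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:step} is $O(|t|^3\|v\|^4)$. Next, put $\tilde\Gamma(x)=\Gamma(x)+\D\Gamma(x)[x]$. This is a ${\rm C}^2$ mapping, bounded with its derivatives near $0$, and $t\Gamma(tz)=\int_0^t\tilde\Gamma(sz)\,ds$. Therefore
$$
S(z)=\int_{-t_0}^{t_0}\sum_k\theta_k(s)\,\tilde\Gamma(sz)(v_k,v_k)\,ds,
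\qquad\theta_k(s)\in\{0,1,-1\}.
$$
Differentiate $j$ times in fixed unit directions and apply a norm-one functional. For each $s$, the same bounded bilinear form then acts on all the pairs $(v_k,v_k)$. This gives $\|\D^jS(z)\|\le Ct_0\,Q(v)$, with $C$ depending only on $F$.
\end{proof}

\begin{definition}
A \emph{tree of depth $N$} is an adapted sequence $Z=(Z_0,\dots,Z_N)$ with values in $3\B$ such that
$$
Z_k=c_k+\omega_kv_k,\qquad Z_{k-1}=m_{t_k}(c_k+v_k,c_k-v_k),
$$
for some predictable $c_k,v_k\in\X$ and $t_k\in[-t_0,t_0]$. Its \emph{diameter} is the diameter of the set of all its values.
\end{definition}

Let $\sigma\le\tau$ be stopping times. On each atom of $\mathcal F_\sigma$, the part of $Z$ between $\sigma$ and $\tau$, kept constant after $\tau$, is a tree of depth $N-\sigma$. It will be called the \emph{piece} $(\sigma,\tau]$. For a set $I$ of indices, $Q_I$ and $S_I$ are formed as above from the $v_k$ and $t_k$ with $k\in I$. The subscript is omitted when $I=(0,N]$.

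The aim is to show that $Z_0$ is close to $\E Z_N$. The expected difference is described by $S$, whose size is governed by $Q$. However, $Z$ is not a martingale, so Lemma \ref{lem:umd} does not bound $Q$ directly. For this reason two errors are estimated together. Define
$$
R(Z)=Z_0-\E\big[Z_N+S(Z_N)\big].
$$
Next put $\Phi=Z_N+S(Z_0)$, define the predictable sequence $g$ by $\E_k\Phi-\E_{k-1}\Phi=\omega_kg_k$, and let
$$
\Lambda(Z)=\E\sup_b\sum_k|b(v_k,v_k)-b(g_k,g_k)| .
$$
The method, in which an error of high order is shown to survive subdivision, is in the spirit of Young integration and of the stochastic sewing lemma \cite{Le}.

The constants are fixed in the following order. Let $K_1=4\beta^2+1$ and $K_2=3(2K_1+1)$. Since $q<4$, there is an integer $n\ge2$ such that
$$
J_0:=1+2(2\gamma n)^q\le n^4/32 .
$$
Then put
\begin{gather*}
L_1=2J_0(2K_1+1),\qquad K_3=2(6L_1+K_1+K_2),\\
L_2=20\beta^2J_0K_3,\qquad L_0=K_1+36L_1 .
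\end{gather*}

\begin{proposition}\label{pro:tree}
Suppose that \eqref{eq:step} and \eqref{eq:S} hold, with $36L_2\lambda\le1$ and $24nL_0\lambda\le1$. Then every tree of diameter at most $r\in(0,6]$ satisfies
\begin{equation}\label{eq:ind}
\E Q\le K_1r^2,\qquad\|R(Z)\|\le L_1\lambda r^4,\qquad\Lambda(Z)\le L_2\lambda r^4,
\end{equation}
and consequently
\begin{equation}\label{eq:def}
\|Z_0-\E Z_N\|\le L_0\lambda r^2 .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:def} follows from \eqref{eq:ind}, because $\|Z_0-\E Z_N\|\le\|R(Z)\|+\lambda\E Q$. We prove \eqref{eq:ind} by induction on the depth, for all $r$ at once. Depth $0$ is trivial. Assume the assertion for depths less than $N$. It then applies to every piece that starts at a time $\sigma\ge1$.

\medskip
\emph{Step 1: every tree of depth at most $N$ and diameter at most $r$ satisfies}
\begin{equation}\label{eq:mom}
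(\E Q^2)^{1/2}\le K_2r^2,\qquad\|\Phi-\E\Phi\|_2\le2r .
\end{equation}
Let $\sigma_1=1$. Let $\sigma_{i+1}$ be the first $k>\sigma_i$ with $Q_{(\sigma_i,k]}>2K_1r^2$, if there is one. By the inductive hypothesis and Markov's inequality, $\sigma_{i+1}$ exists with conditional probability at most $1/2$. So the number $G$ of these times satisfies ${\rm Prob}(G>i)\le2^{-i}$, whence $\E G^2\le6$.

Since $Q$ is subadditive and $\|v_k\|^2\le r^2$, one has $Q\le G(2K_1+1)r^2$. This gives the first bound. The second follows from \eqref{eq:S} and $K_2\le L_2$:
$$
\|\Phi-\E\Phi\|_2\le r+2\lambda K_2r^2\le2r .
$$

\medskip
\emph{Step 2: subdivision.} Let $Z$ have depth $N$ and diameter at most $r$, and put $M_k=\E_kZ_N$. For $k\ge1$, the inductive hypothesis gives
\begin{equation}\label{eq:ZM}
\|Z_k-M_k\|\le L_0\lambda r^2\le\min\Big\{\frac{r^2}2,\frac r{4n}\Big\}.
\end{equation}
Set $\tau_0=0$ and $\tau_{2i+1}=\min\{\tau_{2i}+1,N\}$. Let $\tau_{2i+2}$ be the first $k\ge\tau_{2i+1}$ such that either $k=N$, or one of the points $c_{k+1}\pm v_{k+1}$ lies outside $\ball{Z_{\tau_{2i+1}}}{r/n}$. These are stopping times, by predictability.

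The pieces $(\tau_{2i},\tau_{2i+1}]$ consist of a single step and are called \emph{short}. The pieces $(\tau_{2i+1},\tau_{2i+2}]$ are called \emph{long}. They have depth less than $N$ and diameter at most $2r/n$. Below, $\sum_P$ runs over the pieces $P=(\sigma,\tau]$ of this subdivision with $\sigma<N$. Note that $\{\sigma<N\}\in\mathcal F_\sigma$ and $\tau\ge1$. There are at most $J$ such pieces of each kind, where $J=\#\{i:\tau_{2i}<N\}$.

Let $i\ge1$. On $\{\tau_{2i}<N\}$, with conditional probability at least $1/2$, one has $\|Z_{\tau_{2i+1}}-Z_{\tau_{2i-1}}\|>r/n$. By \eqref{eq:ZM}, this implies $\|M_{\tau_{2i+1}}-M_{\tau_{2i-1}}\|>r/(2n)$. Apply \eqref{eq:cot} to the martingale $(M_{\tau_{2i+1}})_{i\ge0}$ to get
\begin{equation}\label{eq:J}
\E J\le1+2\Big(\frac{2n}r\Big)^q\gamma^q\,\E\|M_N-M_1\|^q\le J_0 .
\end{equation}

Denote by $R_P$, $\Phi_P$, $g^P$ and $\Lambda_P$ the objects attached to the piece $P$, conditionally on $\mathcal F_\sigma$. In particular,
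$$
R_P=Z_\sigma-\E_\sigma[Z_\tau+S_P(Z_\tau)],\qquad\Phi_P=Z_\tau+S_P(Z_\sigma).
$$
For a long piece, the inductive hypothesis gives
$$
\|R_P\|\le16L_1\lambda r^4/n^4,\qquad\Lambda_P\le16L_2\lambda r^4/n^4 .
$$
For a short piece, write $Z_\tau=c\pm v$. By \eqref{eq:S} and Taylor's formula, $\|\E_\sigma S_P(Z_\tau)-S_P(c)\|\le\lambda\|v\|^4/2$. Together with \eqref{eq:step} and $\|v\|\le r/2$, this gives $\|R_P\|\le\lambda r^4$. Moreover $S_P(Z_\sigma)$ is $\mathcal F_\sigma$-measurable, so $g^P=v$ and $\Lambda_P=0$. For both kinds of pieces, $\E_\sigma Q_P\le K_1r^2$.

\medskip
\emph{Step 3: the estimate of $R$.} Telescoping gives
$$
R(Z)=\E\sum_P\big(R_P+S_P(Z_\tau)-\E_\tau S_P(Z_N)\big).
$$
The mapping $S_P$ is determined at time $\tau$. Expand it at $Z_\tau$, and use \eqref{eq:S} and \eqref{eq:ZM}:
$$
\|\E_\tau S_P(Z_N)-S_P(Z_\tau)\|
\le\lambda Q_P\Big(\|M_\tau-Z_\tau\|+\frac{r^2}2\Big)\le\lambda Q_Pr^2 .
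$$
By \eqref{eq:J} and the choice of $n$ and $L_1$,
$$
\|R(Z)\|\le J_0\lambda r^4\Big(\frac{16L_1}{n^4}+1+2K_1\Big)\le L_1\lambda r^4 .
$$

\medskip
\emph{Step 4: the estimate of $\Lambda$.} For a piece $P=(\sigma,\tau]$ one has
$$
\Phi-\Phi_P=\big[Z_N+S_{(\tau,N]}(Z_0)-Z_\tau\big]+\big[S_P(Z_0)-S_P(Z_\sigma)\big]+S_{(0,\sigma]}(Z_0).
$$
Applying $\E_\tau$ to the first bracket gives
$$
-R_{(\tau,N]}+\E_\tau\big[S_{(\tau,N]}(Z_0)-S_{(\tau,N]}(Z_N)\big].
$$
By the inductive hypothesis and \eqref{eq:S}, this has norm at most
$$
L_1\lambda r^4+K_1\lambda r^3\le(6L_1+K_1)\lambda r^3 .
$$
The second bracket has norm at most $\lambda rQ_P$. By \eqref{eq:mom}, its $L^2$ norm conditional on $\mathcal F_\sigma$ is at most $K_2\lambda r^3$. The last term is $\mathcal F_\sigma$-measurable.

Put $h_k=g_k-g_k^P$ for $k\in P$. It follows that
$$
\sum_{k\in P}\omega_kh_k=(\E_\tau-\E_\sigma)(\Phi-\Phi_P)
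$$
has conditional $L^2$ norm at most $K_3\lambda r^3$. By \eqref{eq:mom}, that of $\sum_{k\in P}\omega_kg^P_k$ is at most $2r$. Now
$$
b(g_k,g_k)-b(g_k^P,g_k^P)=b(h_k,g_k^P)+b(g_k^P,h_k)+b(h_k,h_k).
$$
So Lemma \ref{lem:umd}, applied on the atoms of $\mathcal F_\sigma$, yields
$$
\E_\sigma\sup_b\sum_{k\in P}|b(g_k,g_k)-b(g_k^P,g_k^P)|
\le\beta^2\big(4K_3\lambda r^4+K_3^2\lambda^2r^6\big)\le5\beta^2K_3\lambda r^4 ,
$$
where $K_3\lambda r^2\le1$ was used. Adding $\Lambda_P$ and summing over the pieces, one obtains
$$
\Lambda(Z)\le J_0\lambda r^4\Big(\frac{16L_2}{n^4}+10\beta^2K_3\Big)\le L_2\lambda r^4 .
$$
Finally, by Lemma \ref{lem:umd} and \eqref{eq:mom},
$$
\E Q\le\Lambda(Z)+\E Q(g)\le L_2\lambda r^4+4\beta^2r^2\le K_1r^2 .
$$
This completes the induction.
\end{proof}

\subsection{The renorming theorem}

\begin{theorem}\label{thm:B}
Let $f$ be a mapping from a neighbourhood of $x_0\in\X$ into a Banach space $\Y$. Suppose that:

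\noindent$(i)$ $\X$ is UMD and has cotype $q<4$;

\noindent$(ii)$ $f$ is of class ${\rm C}^5$ and is a submersion at $x_0$.

\noindent Then, for every $\delta>0$, there are $\epsilon_0>0$ and a norm $|\cdot|$ on $\X$, with $|x|\le\|x\|\le(1+\delta)|x|$ for all $x$, such that
$$
f\big(\{x:|x-x_0|\le\epsilon\}\big)
$$
is convex and weakly compact for every $\epsilon\in(0,\epsilon_0]$. In particular, $f$ is locally convex at $x_0$.
\end{theorem}

\begin{proof}
Assume $x_0=0$, $f(0)=0$ and $\delta\le1$. Let $A^+$ be a right inverse of $A=\D f(0)$, and put
$$
F(x)=x+A^+(f(x)-Ax).
$$
Then $F(0)=0$, $\D F(0)={\rm Id}$ and $f=A\circ F$. Choose $\lambda$ as in Proposition \ref{pro:tree}, and such that also $20\lambda\le1$ and $36L_0\lambda\le\delta$. Choose $t_0$ by Lemma \ref{lem:small}, so small that $F(3t_0\B)$ lies in a closed ball on which the local inverse of $F$ is defined.

Define an increasing sequence of symmetric sets by
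$$
D_0=\B,\qquad D_{N+1}=\{m_t(x,y):x,y\in D_N,\ |t|\le t_0\}.
$$
We show by induction that $D_N\subseteq(1+\delta)\B$. Suppose that this holds for $N$. For $c\pm v\in D_N$ one has $\|c\|\le2$ and $\|v\|\le2$, so \eqref{eq:step} and \eqref{eq:S} give
$$
\|m_t(c+v,c-v)-c\|\le\lambda(4+16)\le1 .
$$
Thus $D_{N+1}\subseteq3\B$. Each point of $D_{N+1}$ is therefore the initial value $Z_0$ of a tree of depth $N+1$ with $Z_k\in D_{N+1-k}$. As $Z_{N+1}\in\B$, inequality \eqref{eq:def} with $r=6$ gives $\|Z_0\|\le1+36L_0\lambda\le1+\delta$.

Let $D$ be the closure of $\bigcup_ND_N$. It is symmetric, it satisfies $\B\subseteq D\subseteq(1+\delta)\B$, and it is stable under every $m_t$. Being closed and stable under $m_0$, it is convex. Hence it is the unit ball of a norm $|\cdot|$ with the required bounds.

Let $0<\epsilon\le\epsilon_0:=t_0$. The set $F(\epsilon D)$ is bounded, and it is closed by the choice of $t_0$. For $x,y\in D$,
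$$
\frac{F(\epsilon x)+F(\epsilon y)}2=F\big(\epsilon\,m_\epsilon(x,y)\big)\in F(\epsilon D).
$$
So $F(\epsilon D)$ is convex, and it is weakly compact because $\X$ is reflexive. The same is then true of $f(\epsilon D)=A(F(\epsilon D))$. The image of an open ball is an increasing union of such sets, hence it is convex.
\end{proof}

\begin{remark}
The norm depends on $f$ and $x_0$. The proof of Lemma \ref{lem:small} shows that, for small $\delta$, one can take $\epsilon_0$ proportional to $\delta$. Consequently, for small $\epsilon$ there is a convex body with convex image between $\ball{x_0}\epsilon$ and $\ball{x_0}{\epsilon+C\epsilon^2}$.
\end{remark}

If the new norm need not be close to the old one, the geometric assumption can be moved to the target.

\begin{corollary}\label{cor:target}
Let $\X$ be any Banach space, let $\Y$ be UMD with cotype $q<4$, and let $f$ satisfy $(ii)$ of Theorem \ref{thm:B}. Then, for some equivalent norm on $\X$, all small closed balls centred at $x_0$ have convex and weakly compact images.
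\end{corollary}

\begin{proof}
Keep the above notation. The mapping $f_0=f\circ A^+$ is a local diffeomorphism of $\Y$. Let $|\cdot|$ be a norm on $\Y$ given by Theorem \ref{thm:B} for $f_0$. For small $y\in\Y$ and $z\in\ker A$, put $G(y,z)=f_0^{-1}(f(A^+y+z))$. Then $G(y,0)=y$ and $\D_zG(0,0)=0$, so $|G(y,z)|\le|y|+\|z\|$ near the origin. Give $A^+y+z$ the norm $|y|+\|z\|$. For small $\epsilon$, the image under $f$ of the ball of radius $\epsilon$ is then exactly $f_0(\{|y|\le\epsilon\})$.
\end{proof}

\subsection{Sharpness of the condition on the cotype}

The example below combines the martingale test for d.c.\ functions of \cite[Lemma 2.4]{KKV} with the logarithmic growth of the triangular part of the Hilbert matrix \cite{KP}.

\begin{proposition}\label{pro:quartic}
Suppose that $\X^*$ has no type $p>4/3$. This is the case, in particular, if $\X$ has no cotype $q<4$. Write $\X=\R e\oplus\V$. Then there is a continuous $4$-homogeneous polynomial $\varphi$ on $\V$ such that $F_\varphi(U)$ is nonconvex for every convex body $U$ with $0\in\inte U$.
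\end{proposition}

\begin{proof}
Let $p\le4/3$ be the supremum of the types of $\V^*$, and let $q\in[4,\infty]$ be its conjugate exponent. For $m=2n$, choose $\xi_1,\dots,\xi_m\in\V^*$ as in Section \ref{S2}. The operator $T=(\xi_1,\dots,\xi_m):\V\to\ell_q^m$ has norm at most $2$, and $T(2\B)$ contains the unit ball of $\ell_q^m$.

For $\omega\in\{-1,1\}^m$, pick $M(\omega)\in2\B$ with $TM(\omega)=m^{-1/q}\omega$. The martingale $M_j=\E_jM$ satisfies $TM_j=m^{-1/q}(\omega_1,\dots,\omega_j,0,\dots,0)$. Define
$$
P_n(y)=m^{4/q-1}\sum_{k,l=1}^n\frac{\xi_{2k}(y)^2\,\xi_{2l-1}(y)^2}{k-l+\frac12}.
$$
The matrix $(1/(k-l+\frac12))$ has norm at most $\pi$ on $\ell_2$, by Hilbert's inequality. Hence
$$
|P_n(y)|\le\pi m^{4/q-1}\|Ty\|_{\ell_4}^4\le\pi\|Ty\|_{\ell_q}^4\le16\pi\|y\|^4 .
$$
On the other hand,
$$
P_n(M_{2k})-P_n(M_{2k-1})=\frac1m\sum_{l\le k}\frac1{k-l+\frac12}\ge\frac{\log k}m .
$$
Consider, on the Banach space of continuous $4$-homogeneous polynomials, the continuous seminorms
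$$
s_n(P)=\E\sum_{j=1}^m|\Delta^2P(M_{j-1};M_j-M_{j-1})| .
$$
Then $s_n(P_n)\ge\log(n!)/n\to\infty$. By the uniform boundedness principle, $\sup_ns_n(\varphi)=\infty$ for some $\varphi$.

If $\psi$ controlled $\varphi$ on $2\rho\B$, with $|\psi|\le K$, telescoping would give
$$
\rho^4s_n(\varphi)\le2\big(\E\psi(\rho M_m)-\psi(\rho M_0)\big)\le4K
$$
for all $n$. So $\varphi$ is not d.c.\ near $0$, and Lemma \ref{lem:shear} applies.
\end{proof}

The dual of an infinite-dimensional $L^1$ space has no type $p>1$. The results obtained so far therefore give the following picture.

\begin{corollary}
On a UMD space, all ${\rm C}^\infty$ submersions are locally convex if and only if the space has some cotype $q<4$. On an infinite-dimensional $L^p$ space, $1\le p\le\infty$, all ${\rm C}^\infty$ submersions are locally convex if and only if $1<p<4$, whereas all $\CII$ submersions are locally convex if and only if $1<p\le2$.
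\end{corollary}

\begin{remark}
Three points are not settled here. Theorem \ref{thm:B} requires a right inverse of $\D f(x_0)$, whereas Theorem \ref{thm:known} requires only surjectivity; the two conditions agree when the target or the kernel is finite-dimensional. The order of smoothness $5$ is not claimed to be optimal, although by Theorem \ref{thm:A} it cannot be lowered to $2$. Finally, for smooth mappings on spaces that are not UMD, no complete characterization is obtained.
\end{remark}

\section{Localization in vector optimization}\label{S5}

Let $h:\X\to\W$ and $g:\X\to\Y$ be given. Let $\W$ be ordered by a closed convex pointed cone $K\ne\{0\}$, with positive dual cone $K^\oplus$, and let $C\subseteq\Y$ be closed and convex. The normal cone to $C$ at $y$ is ${\rm N}(y;C)$. The localization to a set $U$ is the problem
$$
K\hbox{-}\max_{x\in U}\ h(x)\quad\hbox{subject to}\quad g(x)\in C.\leqno(\mathcal{VOP}_U)
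$$
A feasible point $\bar x$ is a solution if no feasible $x$ satisfies $h(x)-h(\bar x)\in K\setminus\{0\}$. Once the image of $U$ is known to be convex, the separation argument of \cite[Theorem 3.1]{Ud2} can be repeated.

\begin{theorem}\label{thm:vop}
Suppose that:

\noindent$(i)$ at least one of $\X$ and $\W\times\Y$ is UMD with cotype $q<4$;

\noindent$(ii)$ $(h,g)$ is of class ${\rm C}^5$ and is a submersion at $x_0$.

\noindent Then $\X$ has an equivalent norm such that the following holds for every sufficiently small closed ball $U$ centred at $x_0$. Whenever $C$ meets $\inte g(U)$, and in particular whenever $g(x_0)\in C$, problem $(\mathcal{VOP}_U)$ has a solution. Every solution $\bar x$ lies on the boundary of $U$, and there are $w^*\in K^\oplus\setminus\{0\}$ and $-y^*\in{\rm N}(g(\bar x);C)$ such that
\begin{equation}\label{eq:lag}
\langle w^*,h(\bar x)\rangle+\langle y^*,g(\bar x)\rangle
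\ge\langle w^*,h(x)\rangle+\langle y^*,g(x)\rangle,\qquad\forall x\in U.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:B} or Corollary \ref{cor:target}, one can arrange that $\mathcal I=(h,g)(U)$ is convex and weakly compact. For small radii the derivative of $(h,g)$ is onto at every point of $U$. By the Lyusternik--Graves theorem, $\inte U$ is then mapped into $\inte\mathcal I$.

The projection of $\mathcal I\cap(\W\times C)$ onto $\W$ is nonempty and weakly compact. As $K$ is weakly closed, Zorn's lemma provides a $K$-maximal element of it. So a solution exists.

Let $\bar x$ be any solution. The convex set $(h(\bar x)+K)\times C$ misses $\inte\mathcal I$. Indeed, a common point could be moved within $\mathcal I$ by a small nonzero element of $K$, and by pointedness this would contradict the optimality of $\bar x$. In particular, $\bar x\notin\inte U$.

Separate the two sets by a functional $(w^*,y^*)\ne0$. The point $(h(\bar x),g(\bar x))$ maximizes it on $\mathcal I$ and minimizes it on $(h(\bar x)+K)\times C$. This gives \eqref{eq:lag}, $w^*\in K^\oplus$ and $-y^*\in{\rm N}(g(\bar x);C)$. If $w^*=0$, then $y^*\ne0$ attains its maximum over $g(U)$ at every point of $C\cap g(U)$. This is impossible, since one of these points is interior to $g(U)$.
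\end{proof}

\begin{remark}
The negative results also pass to optimization. Let $\X$ be not $2$-convexifiable and let $\varphi$ be as in the proof of Theorem \ref{thm:A}. Take
$$
h(se+y)=s+\varphi(y),\qquad g(se+y)=y,\qquad K=[0,\infty).
$$
The derivative of $(h,g)$ is invertible everywhere. Nevertheless, for \emph{every} convex body $U$ there is $y\in\inte g(U)$ such that, with $C=\{y\}$, no solution satisfies \eqref{eq:lag} with $w^*>0$. Otherwise the value function $\tau+\varphi$, with $\tau$ as in Lemma \ref{lem:shear}, would have an affine majorant touching it at each point of $\inte g(U)$. It would then be concave there, and $\varphi$ would be d.c. In $L^p$ with $p\ge4$, Proposition \ref{pro:quartic} gives the same conclusion with polynomial data, for all convex bodies with $0\in\inte U$.
\end{remark}

\section{An application to welfare economics}\label{S6}

Consider the exchange economy of \cite{Ud2}. There are $n$ consumers, with consumption sets $\Omega_i\subseteq\X$ and utility functions $u_i$. The aggregate endowment is $\boldsymbol\omega\in\X$, and $\Theta\subseteq\X$ is a closed convex cone. An allocation ${\bf x}=(x_1,\dots,x_n)\in\prod\Omega_i$ is \emph{feasible} if
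$$
c({\bf x})=\sum_ix_i-\boldsymbol\omega\in\Theta .
$$
Put $u({\bf x})=(u_1(x_1),\dots,u_n(x_n))$. A feasible allocation ${\bf x}_0$ is \emph{regular} if it is interior to $\prod\Omega_i$ and $\D(u,c)({\bf x}_0)$ is onto. The economy \emph{localized} to $U\subseteq\prod\Omega_i$ admits only the feasible allocations that lie in $U$.

\begin{theorem}
Suppose that:

\noindent$(i)$ the commodity space $\X$ is UMD and has cotype $q<4$;

\noindent$(ii)$ ${\bf x}_0$ is regular, and each $u_i$ is of class ${\rm C}^5$ near $x_{0,i}$.

\noindent Then there are norms on $\X^n$, arbitrarily close to any given product norm, such that the following holds for all sufficiently small closed balls $U$ centred at ${\bf x}_0$. Every Pareto optimal allocation $\bar{\bf x}$ of the localized economy admits weights $\mu\in\R^n_+\setminus\{0\}$ and a price $p\in{\rm N}(c(\bar{\bf x});\Theta)$ such that $\langle p,c(\bar{\bf x})\rangle=0$ and
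\begin{equation}\label{eq:wel}
\bar{\bf x}\ \hbox{ maximizes }\ \sum_i\big(\mu_iu_i(x_i)-\langle p,x_i\rangle\big)\ \hbox{ over }U .
\end{equation}
Conversely, every $\mu$ with positive components occurs in this way.
\end{theorem}

\begin{proof}
The space $\X^n$ is UMD and has cotype $q$. The kernel of $\D(u,c)({\bf x}_0)$ is closed and has finite codimension in the complemented subspace $\{\sum x_i=0\}$. It is therefore complemented, and $(u,c)$ is a submersion at ${\bf x}_0$.

Apply Theorem \ref{thm:vop}, with the norm given by Theorem \ref{thm:B}, $K=\R^n_+$ and $C=\Theta$. Put $\mu=w^*$ and $p=-y^*$. Since $\Theta$ is a cone, $p\in{\rm N}(c(\bar{\bf x});\Theta)$ implies $\langle p,c(\bar{\bf x})\rangle=0$.

Now let $\mu$ have positive components. The image of $U$ under $(\sum\mu_iu_i,c)$ is a linear image of $(u,c)(U)$, so it is convex and weakly compact. The proof of Theorem \ref{thm:vop} then applies to the scalar objective $\sum\mu_iu_i$. It gives a feasible maximizer and a multiplier $w^*>0$, which can be normalized to $1$. Such a maximizer is Pareto optimal.
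\end{proof}

Property \eqref{eq:wel} has the usual meaning for each consumer with $\mu_i>0$. The bundle $\bar x_i$ is best among those that cost at most $\langle p,\bar x_i\rangle$ and keep the allocation in $U$, the other bundles being fixed. The price can vanish only if $\bar{\bf x}$ maximizes social welfare on all of $U$, regardless of resources. No convexity of preferences is involved. The admissible commodity spaces now include $L^p$ for $2<p<4$, which by Theorem \ref{thm:A} are out of reach of any convexity principle for general $\CII$ mappings.

\end{document}
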